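\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\inte}{\operatorname{int}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Piecewise Linear Actions]{Piecewise Linear Actions of Compact and Semisimple Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study continuous actions of Lie groups by piecewise linear
homeomorphisms, such as the actions computed by ReLU networks. Let $G$ be
a connected semisimple Lie group that is compact or, more generally, has no
factor locally isomorphic to $SL_2(\R)$. We show that every such action of
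$G$ on a simply connected manifold maps canonically to a linear
representation, and is locally linear outside a set of codimension three.
Consequently $G$ acts non-trivially on no closed manifold with finite
fundamental group, whereas the universal cover of $SL_2(\R)$ does act on
$S^3$. Actions on $\R^n$ with finitely many pieces always have fixed points,
and they are all linearizable exactly when $n\le d(G)+1$, where $d(G)$ is
the least dimension of a non-trivial representation. The rigidity of
equivariant piecewise linear maps found by Aiello extends to these
non-linear actions, although it fails for non-linear actions of the circle.
\end{abstract}

\maketitle

\section*{Introduction}

The maps computed by feed-forward ReLU networks are the continuous
piecewise linear maps with finitely many pieces \cite{ABMM}. In an
equivariant network a group acts on every layer, and one needs to know
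which of these maps commute with the actions.

For finite groups this question led Gibson--Tubbenhauer--Williamson
\cite{GTW} to piecewise linear representation theory, in which non-linear
equivariant maps are plentiful. Connected compact groups behave very
differently. Pacini--Dong--Lepri--Santin \cite{PDLS} found strong
restrictions on pointwise activations, and Aiello \cite{Aie} proved that an
equivariant piecewise linear map is linear on the complement of the fixed
subspace. In particular, such maps are not universal approximators.

These results concern piecewise linear \emph{maps} between linear
\emph{actions}. However, linearity of the action is lost under a piecewise
linear change of coordinates, and non-linear actions do occur on ReLU
layers \cite[Appendix A.3]{PZ}. Allowing them can remove the obstruction.
If the circle moves the points of the plane along concentric squares, then
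every group element is piecewise linear, and so are the invariant norm and
the map that doubles the angle. One is led to ask whether $SO(3)$ can be
treated in the same way, and more generally what the piecewise linear
actions of a connected group look like.

Gluck \cite{Glu} showed that a connected group with piecewise linear
multiplication is abelian. His transformation groups are jointly piecewise
linear in the group element and the point, a condition that already
excludes rotations of $\R^3$. We only ask that each element be piecewise
linear. In this sense, circle actions on the circle were classified by
Minakawa \cite{Min}, and actions of discrete groups were studied, among
others, by Calegari--Rolfsen \cite{CR} and Ye \cite{Ye}. Murayama--Shiota
\cite{MS} made the orbit map of any smooth proper action piecewise linear,
but not the group elements. We know of no earlier structure theorem for
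piecewise linear actions of semisimple Lie groups.

This article provides one. Let $G$ be connected and semisimple, with no
factor locally isomorphic to $SL_2(\R)$, and let it act by piecewise linear
homeomorphisms on a simply connected manifold $M$. We construct a linear
representation $W$ without fixed vectors and an equivariant piecewise
linear map $\Phi\colon M\to W$, through which all other such maps factor
linearly. Outside a set of codimension at least three, the action is
locally the linear action on $W\times\R^k$, and $\Phi$ is the projection
(Theorem~\ref{thm:core}).

It follows that $G$ cannot act non-trivially on a sphere of any dimension,
or on any closed manifold with finite fundamental group
(Corollary~\ref{cor:closed}). Neither hypothesis can be dropped: $SO(3)$
acts on $S^2\times S^1$, and the universal cover of $SL_2(\R)$ acts on
$S^3$. Thus $\mathfrak{sl}_2(\R)$ is the only simple Lie algebra that
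occurs on spheres.

On a vector space, for actions with finitely many pieces, the description
is global. The action is a quotient of a product $W\times F$, with
identifications only over finitely many proper subrepresentations of $W$
(Theorem~\ref{thm:euclid}). In particular there is a fixed point, which is
false for general actions of $SO(3)$ on Euclidean space \cite{CM}. We give
a necessary and sufficient condition for linearizability, show that it
always holds when $k\le1$, and construct non-linearizable actions for every
$W\neq0$ and every $k\geq2$. For $SO(3)$ the first of these lives on
$\R^5$. Even these actions do not escape the rigidity of \cite{Aie}: for a
non-abelian compact connected Lie group, no faithful action computed by
ReLU networks makes invariant ReLU networks universal
(Corollaries~\ref{cor:maps} and~\ref{cor:closure}).

The proof begins by showing that a single polyhedral subdivision carries an
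affine action of $G$ on each top-dimensional cell. This step is an analogue
of Weil's regularization of birational actions \cite{Wei}, and uses Baire
category in place of Zariski density. The affine actions on adjacent cells
turn out to be isomorphic, so one can attempt to build a developing map, as
for affine manifolds. The holonomy around a cell of codimension two differs
from the identity by an intertwiner of rank at most two. Since $G$ has no
non-trivial representation of that size, the non-trivial part of the action
develops globally.

\section{Preliminaries and notation}

We collect what is needed on representations, on piecewise linear maps, and
on piecewise linear actions.

\subsection{Group representations}
Representations are real, finite-dimensional and continuous. We write $W^G$
for the fixed subspace and $\Hom_G(W,K)$ for the linear intertwiners. A
non-trivial Lie group is called \emph{admissible} if it is connected and
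semisimple, and its Lie algebra $\mathfrak g$ has no ideal isomorphic to
$\mathfrak{sl}_2(\R)$. Compact connected semisimple groups are admissible,
and so is $SL_n(\R)$ for $n\ge3$. The least dimension of a non-trivial
representation of $G$ is denoted by $d(G)$. The direction space of an
affine space $E$ is denoted by $\vec E$.

\begin{lemma}\label{lem:rep}
Let $G$ be admissible.
\begin{enumerate}
\item Representations of dimension at most two are trivial. Hence, if
$W^G=0$, every proper subrepresentation of $W$ has codimension at least three.
\item Let $\alpha$ be an affine action on $E$, and let $W_E$ be the sum of
the non-trivial irreducible subrepresentations of $\vec E$. There is a
unique affine map $p\colon E\to W_E$ such that $x-p(x)$ is fixed for all
$x$, and it is equivariant and onto. Every equivariant affine map from $E$
to a representation $K$ with $K^G=0$ has the form $A\circ p$ with
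$A\in\Hom_G(W_E,K)$. Every invariant affine function is constant along $W_E$.
\end{enumerate}
\end{lemma}
\begin{proof}
The only non-zero semisimple subalgebra of $\mathfrak{gl}_2(\R)$ is
$\mathfrak{sl}_2(\R)$. The rest follows from Weyl's theorem on complete
reducibility, which also shows that affine actions have fixed points.
\end{proof}

\subsection{Piecewise linear maps}
We abbreviate piecewise linear to PL and use the term in the local sense of
\cite{RS}. A continuous map is \emph{finitely PL} if its domain is a finite
union of closed convex polyhedra on each of which it is affine. This is the
notion used in \cite{Aie}. A continuous map between vector spaces that
agrees at every point with one of finitely many affine maps is finitely PL.

A PL $n$-manifold $M$ is connected and without boundary, and is realized as
a closed polyhedron in some $\R^q$. A \emph{subdivision} of $M$ is a locally
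finite complex of convex polyhedra with union $M$. Its cells of dimensions
$n$ and $n-1$ are called \emph{chambers} and \emph{walls}. For a cell
$\sigma$, we write $E_\sigma$ for its affine span and $\inte\sigma$ for its
relative interior. Each wall lies in two chambers. A \emph{gallery} is a
sequence of chambers in which consecutive ones share a wall. We use the
following standard facts.
\begin{itemize}
\item Any two chambers are joined by a gallery. If both contain a point
$x$, it can be chosen so that all its walls contain $x$.
\item If $M$ is simply connected, the fundamental group of the complement
of the $(n-2)$-skeleton is normally generated by small loops around the
$(n-2)$-cells. Removing a closed subpolyhedron of codimension at least
three leaves $M$ simply connected.
\item If $P$ is a polyhedron and $P\times\R^m$ is a PL manifold near
$(x,0)$, then $P$ is a PL manifold near $x$.
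\end{itemize}

We also need a consequence of Baire's theorem: a lower semicontinuous
function $c\colon G\to\mathbb N$ on a Lie group is locally constant on a
dense open set. Indeed, every non-empty open set contains a smaller one on
which $c$ is bounded, and there the maximum of $c$ is attained on an open set.

\subsection{Piecewise linear actions and neural networks}
A \emph{PL action} of $G$ on $M$ is a continuous action in which every
$g\in G$ acts by a PL homeomorphism. A \emph{PL representation} is a PL
action on a finite-dimensional vector space $L$ in which every $g$ is
finitely PL. Equivalently, every $g$ is computed by some ReLU network. No
bound on the size of these networks is assumed. A PL representation is
\emph{linearizable} if it is conjugate to a linear representation by a
finitely PL homeomorphism.

\section{Main results}

For linear actions of connected compact groups, the equivariant maps are known.

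\begin{theorem}[{\cite[Corollary 2.8]{Aie}}]\label{thm:aiello}
Let $L$ and $K$ be representations of a connected compact group $G$. Every
equivariant finitely PL map $L\to K$ has the form $v+w\mapsto\psi(v)+Aw$,
for $v\in L^G$ and $w\in(L^G)^\perp$, where $\psi\colon L^G\to K^G$ is
finitely PL and $A$ is a linear intertwiner.
\end{theorem}

The proof uses the fact that $G$ permutes the finitely many hyperplanes
along which the map bends. A PL action does not send hyperplanes to
hyperplanes, and the first example below shows that the rigidity itself can
fail. The second shows that non-abelian groups can act on closed manifolds.

\begin{example}\label{ex:circle}
Identify the boundary of $[-1,1]^2$ with $\R/\mathbb Z$ by normalized arc
length. Extending translations by positive homogeneity gives a PL
representation $\rho_1$ of $\R/\mathbb Z$ on $\R^2$. The PL function
$\|\cdot\|_\infty$ is invariant. The homogeneous extension of
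$\theta\mapsto2\theta$ is a non-zero equivariant PL map from $\rho_1$ to
$\rho_2(\theta):=\rho_1(2\theta)$. No such map exists between the
corresponding linear representations \cite[Example 2.2]{Aie}.
\end{example}

\begin{example}\label{ex:hopf}
If $W$ is a representation of dimension $m\geq2$, then $G$ acts on the Hopf
manifold $(W\setminus\{0\})/(w\sim2w)\cong S^{m-1}\times S^1$. The action
is linear in the obvious charts, so it is a PL action.
\end{example}

\smallskip\noindent
\textbf{Notations.}
Unless stated otherwise, $G$ is admissible and has a PL action on a PL
$n$-manifold $M\subset\R^q$. In the lemmas and proofs we replace $G$ by its
universal cover. We fix a triangulation $\mathcal T_0$ of $M$, except that
for a PL representation $L$ we take $\mathcal T_0=\{L\}$. In both cases
every $g$ is finitely PL on every chamber of $\mathcal T_0$.
\smallskip

We need three lemmas. The first produces a subdivision adapted to the whole group.

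\begin{lemma}\label{lem:affine}
There are a subdivision $\mathcal T$ of $M$, which cuts each cell of
$\mathcal T_0$ into finitely many cells, and an affine action
$\alpha_\sigma$ of $G$ on $E_\sigma$ for each chamber $\sigma$ of
$\mathcal T$, with the following properties.
\begin{enumerate}
\item If $y\in\inte\sigma$, then $hz=\alpha_\sigma(h)z$ for all $(h,z)$ near $(e,y)$.
\item Let $x\in\sigma$, and let $\gamma\colon[0,1]\to G$ be a path with
$\gamma(0)=e$. If $\alpha_\sigma(\gamma(t))x\in\inte\sigma$ for $0<t<1$,
then $\gamma(t)x=\alpha_\sigma(\gamma(t))x$ for $0\le t\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a chamber $\Delta$ of $\mathcal T_0$. Let $\mathcal A(g)$ be the finite
set of affine maps $E_\Delta\to\R^q$ that agree with $g$ on a non-empty
open subset of $\Delta$, and put $c(g)=|\mathcal A(g)|$. The graphs of
these maps cover the graph of $g|_\Delta$.

Suppose that $g_j\to g$ and $c(g_j)=m$ for all $j$. Along a subsequence,
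each of the $m$ graphs either converges to an affine $n$-plane or leaves
every compact set. The limit planes cover the graph of $g|_\Delta$, so the
graph of every member of $\mathcal A(g)$ is one of them. Hence $c(g)\le m$,
and $c$ is lower semicontinuous. Choose $g_0$ near which $c$ is constant.
The same argument shows that, as $g\to g_0$, the members of $\mathcal A(g)$
converge to those of $\mathcal A(g_0)$, exactly one to each.

Let $y\in\inte\Delta$ be a point at which the members of $\mathcal A(g_0)$
take distinct values. This holds outside finitely many hyperplanes. For
$(g,z)$ near $(g_0,y)$, the point $gz$ is close to $g_0y$, and only one
member of $\mathcal A(g)$ takes values close to $g_0y$ near $y$. Thus all
$g$ near $g_0$ are affine on a fixed neighbourhood of $y$. In particular
$g_0^{-1}$ is affine near $g_0y$. Therefore every $h=g_0^{-1}g$ near $e$
agrees, on a fixed neighbourhood of $y$, with an affine automorphism
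$\alpha_y(h)$ of $E_\Delta$.

The map $\alpha_y$ is a continuous local homomorphism, so it extends
uniquely to the simply connected group $G$. The extension is locally
constant in $y$. Any subdivision whose $(n-1)$-skeleton contains the
excluded parts of all the chambers $\Delta$ now satisfies (1).

For (2), the map $t\mapsto\gamma(t)^{-1}\bigl(\alpha_\sigma(\gamma(t))x\bigr)$
is continuous on $[0,1]$, and by (1) it is locally constant on $(0,1)$. It
is therefore equal to $x$.
\end{proof}

Chambers and walls now refer to $\mathcal T$, which is finite for a PL
representation. The second lemma controls the action on cells of every dimension.

\begin{lemma}\label{lem:singular}
Let $y\in M$. For every $h$ sufficiently near $e$ there is a chamber
$\sigma$, containing both $y$ and $hy$, such that $hy=\alpha_\sigma(h)y$.
\end{lemma}
\begin{proof}
For a chamber $\Delta$, let $\mathcal B_\Delta(g)$ be the set of pairs
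$(\sigma,A)$, where $\sigma$ is a chamber and $A\colon E_\Delta\to E_\sigma$
is an affine map that agrees with $g$ on a non-empty open subset of
$\inte\Delta\cap g^{-1}(\inte\sigma)$. This set is finite. By density, every
$x\in\Delta$ satisfies $gx=Ax\in\sigma$ for some
$(\sigma,A)\in\mathcal B_\Delta(g)$.

By Lemma~\ref{lem:affine}(1), for $h$ near $e$ we have an injection
\begin{equation}\label{eq:pieces}
\mathcal B_\Delta(g)\longrightarrow\mathcal B_\Delta(hg),\qquad
(\sigma,A)\longmapsto(\sigma,\alpha_\sigma(h)A).
\end{equation}
So $|\mathcal B_\Delta|$ is lower semicontinuous, and hence locally constant
on a dense open subset of $G$. There are countably many chambers, so some
$g_0$ belongs to all these subsets.

Choose $\Delta$ containing $x=g_0^{-1}y$. For $g=g_0$ and $h$ near $e$, the
map \eqref{eq:pieces} is bijective. Thus $hy=\alpha_\sigma(h)Ax\in\sigma$
for some $(\sigma,A)\in\mathcal B_\Delta(g_0)$. A pair that occurs here for
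$h$ arbitrarily close to $e$ satisfies $y=Ax\in\sigma$, by continuity. The
finitely many other pairs do not occur once $h$ is close enough to $e$.
\end{proof}

The third lemma compares the affine actions on the two sides of a wall.

\begin{lemma}\label{lem:wall}
Let $\tau$ be a wall between chambers $\sigma$ and $\sigma'$. There is an
affine isomorphism $J\colon E_{\sigma'}\to E_\sigma$ that is the identity on
$E_\tau$ and satisfies $J\alpha_{\sigma'}(g)=\alpha_\sigma(g)J$ for all $g\in G$.
\end{lemma}
\begin{proof}
For $X\in\mathfrak g$, let $X_\sigma$ and $X_{\sigma'}$ be the associated
affine vector fields. If $X_\sigma$ points strictly into $\sigma$ at
$x\in\inte\tau$, then Lemma~\ref{lem:affine}(2) gives
\begin{equation}\label{eq:enter}
\exp(tX)x\in\inte\sigma\qquad\text{for small }t>0.
\end{equation}
The same holds for $\sigma'$.

Suppose first that one of the actions, say $\alpha_{\sigma'}$, preserves
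$E_\tau$. It then preserves each side of $E_\tau$. Let $x\in\inte\tau$. By
Lemma~\ref{lem:affine}(2), $hz=\alpha_{\sigma'}(h)z$ for $(h,z)$ near
$(e,x)$ with $z\in\inte\sigma'$, and by continuity also with $z\in\tau$. So
$hx\in\tau$ for $h$ near $e$. Applying \eqref{eq:enter} to $\pm X$, we see
that every $X_\sigma$ is tangent to $\tau$. Thus $\alpha_\sigma$ preserves
$E_\tau$ too. By symmetry it also agrees with the given action on $\tau$
near $(e,x)$, so the two affine actions coincide on $E_\tau$. By complete
reducibility, $E_\sigma=E_\tau+\R u$ and $E_{\sigma'}=E_\tau+\R u'$ for
fixed vectors $u,u'$. Put $J(z+su')=z+su$.

Suppose now that neither action preserves $E_\tau$. For generic $X$ and
$x\in\inte\tau$, both $X_\sigma(x)$ and $X_{\sigma'}(x)$ are transverse to
$\tau$. Changing the sign of $X$, we may assume that $X_\sigma(x)$ points
into $\sigma$. By \eqref{eq:enter}, $X_{\sigma'}(x)$ then points out of
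$\sigma'$. Put $g_t=\exp(tX)$ and
\[
\varphi(s,z)=\alpha_\sigma(g_s)z,\qquad
\varphi'(s,z)=\alpha_{\sigma'}(g_s)z,\qquad (s,z)\in\R\times E_\tau .
\]
These maps are real analytic diffeomorphisms near $(0,x)$. Hence
$J=\varphi\circ(\varphi')^{-1}$ is an analytic diffeomorphism on a connected
neighbourhood of $x$ in $E_{\sigma'}$, and it fixes the points of $E_\tau$.

Fix a small $t>0$. The points $y=\varphi'(s,z)$, with $-t<s<0$ and $z$ near
$x$, form an open set $O\subset\inte\sigma'$. Lemma~\ref{lem:affine}(2) gives
$y=g_sz$ and $g_{s+t}z=\varphi(s+t,z)$. Therefore
\[
g_ty=\alpha_\sigma(g_t)J(y)\in\inte\sigma\qquad(y\in O).
\]
Since $g_t$ is PL, $J$ is affine on some non-empty open set. Being
analytic, it is the restriction of an affine isomorphism. Finally, for
$y\in O$ and $h$ near $e$, we apply Lemma~\ref{lem:affine}(1) to both sides
of $g_t(hy)=(g_thg_t^{-1})(g_ty)$ and obtain
\[
\alpha_\sigma(g_t)J\alpha_{\sigma'}(h)y=\alpha_\sigma(g_th)Jy .
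\]
So $J$ intertwines the two actions near $e$, and hence on all of $G$.
\end{proof}

We call $\tau$ \emph{invariant} in the first case of this proof, and
\emph{transverse} in the second. Given an equivariant map $\Phi\colon M\to W$,
a \emph{product chart} is a PL chart $(\Phi,\pi)\colon U\to W\times\R^k$
such that $\pi(hz)=\pi(z)$ for $(h,z)$ near $\{e\}\times U$. In such a chart
the action reads $h(w,v)=(hw,v)$.

\begin{theorem}\label{thm:core}
Let an admissible group $G$ have a PL action on a simply connected PL
manifold $M$. There are a representation $W$ with $W^G=0$ and an
equivariant PL map $\Phi\colon M\to W$ with the following properties.
\begin{enumerate}
\item The fixed set of $G$ is $\Phi^{-1}(0)$.
\item There is a countable union $N$ of proper subrepresentations of $W$
such that every point outside $\Phi^{-1}(N)$ lies in a product chart. The
set $\Phi^{-1}(N)$ is a countable union of convex polyhedra of codimension
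at least three.
\item Every equivariant PL map from $M$ to a representation $K$ with
$K^G=0$ equals $A\circ\Phi$ for a unique $A\in\Hom_G(W,K)$.
\item In a product chart, every PL function that is locally invariant
under $G$ is locally independent of $w$.
\end{enumerate}
For a PL representation, $\Phi$ is finitely PL and both unions in
\textup{(2)} are finite.
\end{theorem}

By (3), the pair $(W,\Phi)$ is unique up to a unique isomorphism. We call it
the \emph{linear core} of the action.

\begin{proof}
For each chamber $\sigma$, Lemma~\ref{lem:rep}(2) gives
$p_\sigma\colon E_\sigma\to W_\sigma\subset\vec E_\sigma$. For each wall, the
linear part $\vec J$ of the map in Lemma~\ref{lem:wall} restricts to an
isomorphism $W_{\sigma'}\to W_\sigma$, and $p_\sigma J=\vec Jp_{\sigma'}$. We
use $J^{-1}$ to cross the wall in the opposite direction.

Compose the maps $J$ around an $(n-2)$-cell. The result is an equivariant
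affine automorphism of some $E_\sigma$ that fixes an affine subspace of
codimension two pointwise. The vectors of $W_\sigma$ fixed by its linear
part form a subrepresentation of codimension at most two. By
Lemma~\ref{lem:rep}(1) this is all of $W_\sigma$. Since $M$ is simply
connected, every closed gallery therefore induces the identity on
$W_\sigma$. We obtain one representation $W$ and equivariant isomorphisms
$s_\sigma\colon W\to W_\sigma$ with $s_\sigma=\vec Js_{\sigma'}$ across every wall.

Put $\Phi_\sigma=s_\sigma^{-1}p_\sigma\colon E_\sigma\to W$. This affine map
is equivariant and onto, and
\begin{equation}\label{eq:alpha}
\alpha_\sigma(g)x=x+s_\sigma\bigl(g\Phi_\sigma(x)-\Phi_\sigma(x)\bigr).
\end{equation}
The maps $\Phi_\sigma$ agree on common walls, since $J$ is the identity
there. Using galleries, they agree at all common points. They therefore
define a PL map $\Phi\colon M\to W$.

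By Lemma~\ref{lem:singular}, for each $y\in M$ we have $\Phi(hy)=h\Phi(y)$
when $h$ is near $e$. So $g\mapsto g^{-1}\Phi(gx)$ is locally constant, and
$\Phi$ is equivariant. As $\Phi(M)$ spans $W$, the representation descends
from the universal cover to the original group.

(1) If $\Phi(y)=0$, then Lemma~\ref{lem:singular} and \eqref{eq:alpha} show
that $y$ is fixed by a neighbourhood of $e$, hence by $G$. The converse
holds because $W^G=0$.

(2) For each transverse wall $\tau$ choose a chamber $\sigma\supset\tau$. Let
$N_\tau$ be the largest subrepresentation of $W$ with
$s_\sigma(N_\tau)\subset\vec E_\tau$. It is proper by \eqref{eq:alpha}. Put
$N=\bigcup_\tau N_\tau$. The assertion on $\Phi^{-1}(N)$ follows from
Lemma~\ref{lem:rep}(1), since every $\Phi_\sigma$ is onto.

We claim that if the orbit $Gx$ lies in the union of the transverse walls,
then $\Phi(x)\in N$. By Baire's theorem, there is a face $\rho$ of a
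transverse wall $\tau$, possibly $\tau$ itself, for which $\{g:gx\in\rho\}$
has non-empty interior. Choose $\rho$ of least dimension. Then some
$y\in Gx$ satisfies $hy\in\inte\rho$ for all $h$ near $e$. By
Lemma~\ref{lem:singular}, the finitely many closed sets
$\{h:\alpha_{\sigma'}(h)y\in E_\rho\}$, for chambers $\sigma'\supset\rho$,
cover a neighbourhood of $e$. One of them has interior, so by analyticity
$\alpha_{\sigma'}(G)y\subset E_\rho$ for some $\sigma'$.

Join $\sigma'$ to the chamber $\sigma$ chosen for $\tau$ by a gallery whose
walls contain $y$. The corresponding maps $J$ fix $E_\rho$ pointwise, so
$\alpha_\sigma(G)y\subset E_\rho\subset E_\tau$. Put $w=\Phi(y)$. By
\eqref{eq:alpha}, the subrepresentation spanned by the vectors $gw-w$ lies
in $N_\tau$. Thus $w$ is fixed in $W/N_\tau$, which forces $w\in N_\tau$.
This proves the claim.

Now let $\Phi(x)\notin N$. By the claim, some $y=gx$ lies in no transverse
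wall. For an invariant wall $\tau$ between $\sigma$ and $\sigma'$, both
$W_\sigma$ and $W_{\sigma'}$ lie in $\vec E_\tau$, and so
$s_\sigma=s_{\sigma'}$. Hence all chambers containing $y$ have the same map
$s_\sigma=s$. Near $y$, each of them is defined by inequalities that are
unchanged by translations in $s(W)$. It follows that
\[
z\longmapsto\bigl(\Phi(z),\ z-s(\Phi(z)-\Phi(y))\bigr)
\]
is a PL homeomorphism from a neighbourhood of $y$ onto a neighbourhood of
$(\Phi(y),y)$ in $W\times\Phi^{-1}(\Phi(y))$. In particular this fibre is a
PL manifold near $y$. By Lemma~\ref{lem:affine}(2), formula \eqref{eq:alpha}
describes the action near $(e,y)$ on the interiors of the chambers, and by
continuity on their boundaries too. So the second component is locally
invariant. We have found a product chart $(\Phi,\pi)$ at $y$, and
$(\Phi,\pi\circ g)$ is one at $x$.

(3) Subdivide further so that the given map $f$ is affine on chambers. By
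Lemma~\ref{lem:affine}(1), its affine extension to $E_\sigma$ is equivariant.
It therefore equals $A_\sigma\Phi_\sigma$ with $A_\sigma\in\Hom_G(W,K)$. If
$\sigma$ and $\sigma'$ share a wall $\tau$, then $A_\sigma-A_{\sigma'}$
vanishes on $\Phi_\sigma(E_\tau)$, which has codimension at most one. By
Lemma~\ref{lem:rep}(1), $A_\sigma=A_{\sigma'}$. Thus $f=A\Phi$ for a single
$A$, which is unique because $\Phi(M)$ spans $W$.

(4) Every affine piece of such a function is an invariant affine function
on $W\times\R^k$. It is independent of $w$ by Lemma~\ref{lem:rep}(2).

The last assertion holds because $\mathcal T$ is then finite.
\end{proof}

\begin{remark}
Suppose that $G$ is normal in a Lie group $\widehat G$ with a PL action on
$M$. For $g\in\widehat G$, the map $\Phi\circ g$ is $G$-equivariant if the
action on $W$ is twisted by conjugation by $g$. By (3), $\Phi\circ g=A_g\Phi$
for a unique linear map $A_g$. So $W$ is a representation of $\widehat G$,
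and $\Phi$ is $\widehat G$-equivariant. This applies to every compact Lie
group with non-abelian identity component, taking for $G$ the commutator
subgroup of that component.
\end{remark}

We first apply the theorem to closed manifolds.

\begin{corollary}\label{cor:closed}
Suppose that a simply connected admissible group $G$ has a non-trivial PL
action on a closed PL $n$-manifold $M$. Then $n\ge d(G)$, and $\pi_1(M)$ has
a linear representation of dimension at most $n$ with unbounded image.

In particular, on a closed PL manifold with finite fundamental group, every
PL action of an admissible group is trivial, and every PL action of a
compact connected Lie group factors through a torus.
\end{corollary}
\begin{proof}
The action lifts to the universal cover $\widetilde M$ and commutes with the
deck transformations. Let $(W,\Phi)$ be its linear core. By
Theorem~\ref{thm:core}(1), $W\ne0$, so $n\ge\dim W\ge d(G)$. By
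Theorem~\ref{thm:core}(3), there is a homomorphism
$\eta\colon\pi_1(M)\to GL(W)$ with $\Phi\circ\gamma=\eta(\gamma)\Phi$.

Assume that $\eta$ has bounded image. Then $\Phi(\widetilde M)$ is bounded.
It spans $W$, so the linear automorphisms preserving it form a bounded
group. Choose a Euclidean norm invariant under this group, and hence under
$G$ and $\eta$. The function $|\Phi|$ descends to $M$, so it attains its
maximum at some $x$, and then along all of $Gx$. Triangulate $\widetilde M$
so that $\Phi$ is affine on simplices. By strict convexity, every point of
$G\Phi(x)$ is the image of a vertex. This orbit is thus countable and
connected, so it is a point. Hence $\Phi(x)=0$ and $\Phi=0$, a contradiction.

The last assertions follow by passing to the universal cover of the group,
or of its commutator subgroup in the compact case.
\end{proof}

The bound $n\ge d(G)$ is attained in Example~\ref{ex:hopf}. The next example,
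modelled on the Reeb foliation, shows that $\mathfrak{sl}_2(\R)$ has to be excluded.

\begin{example}\label{ex:reeb}
The universal cover $\widetilde{SL}_2(\R)$ has a non-trivial PL action on
$S^3$. It acts by locally linear maps on the universal cover $P$ of
$\R^2\setminus\{0\}$. This action commutes with a generator $r$ of the deck
group and with the lifted dilations $\delta_t$, $t>0$. Put $a_1=r$ and
$a_2=r\delta_2$. Each quotient $P/\langle a_i\rangle$ consists of four
quadrants, with the apex removed, glued cyclically by linear maps. Restoring
the apex gives a PL plane $Q_i$, on which the group acts by homogeneous PL
maps. The group therefore acts on the solid tori
\[
V_i=\bigl((Q_i\times[0,\infty))\setminus\{(0,0)\}\bigr)\big/\bigl((z,t)\sim(\delta_2z,2t)\bigr).
\]
Both have boundary $P/\langle r,\delta_2\rangle$, with the same PL structure
and the same action, and the meridian of $V_i$ is $a_i$. Since $a_1,a_2$ is
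a basis of $\langle r,\delta_2\rangle\cong\mathbb Z^2$, the union $V_1\cup V_2$ is $S^3$.
\end{example}

For PL representations, the product charts assemble into a global description.

\begin{theorem}\label{thm:euclid}
Let $L$ be a PL representation of an admissible group $G$, with linear core
$(W,\Phi)$, and put $k=\dim L-\dim W$. Let $\Omega=W\setminus N$, where $N$ is
the finite union in Theorem~\ref{thm:core}. Fix $w_0\in\Omega$ and put
$F=\Phi^{-1}(w_0)$.
\begin{enumerate}
\item $F$ is a simply connected PL $k$-manifold, and there is a proper
continuous surjection $\Psi\colon W\times F\to L$ with
\[
\Psi(gw,v)=g\Psi(w,v),\qquad\Phi(\Psi(w,v))=w,\qquad\Psi(w_0,v)=v .
\]
It restricts to a PL homeomorphism $\Omega\times F\to\Phi^{-1}(\Omega)$.
Every invariant PL function $f$ satisfies $f(\Psi(w,v))=f(v)$.
\item $L$ is linearizable if and only if finitely many invariant finitely
PL functions separate the points of $F$. It is then conjugate to
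$W\oplus\R^k$, with trivial action on $\R^k$.
\item If $k\le1$, then $L$ is linearizable.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The sets $\Omega$ and $L_\Omega=\Phi^{-1}(\Omega)$ are complements of
closed polyhedra of codimension at least three. They are therefore open,
dense and simply connected, and they contain generic segments. Product
charts cover $L_\Omega$. By Theorem~\ref{thm:core}(4), the level sets of their
second components fit together into connected \emph{leaves}. Each orbit in
$L_\Omega$ lies in a leaf, and $\Phi$ is a local homeomorphism on each leaf.

Where the inverse of a product chart is affine with values in $\inte\sigma$,
it is equivariant for $\alpha_\sigma$, so its derivative along $W$ is
$s_\sigma$. Fix Euclidean norms and put $C=\max_\sigma\|s_\sigma\|$. The
local inverses of $\Phi$ along leaves are then $C$-Lipschitz. Consequently a
polygonal path in $\Omega$ lifts to a leaf from any point above its origin.
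Indeed, a partial lift has finite length, so it converges to a point of
$L_\Omega$, where a product chart extends it. Thus each leaf is a covering
space of $\Omega$, and so projects homeomorphically onto $\Omega$.

Let $\Psi(w,v)$ be the point over $w\in\Omega$ in the leaf through $v\in F$.
This defines an equivariant bijection $\Omega\times F\to L_\Omega$. Locally
it is given by finitely many changes of product chart, so it is a PL
homeomorphism. In particular $F$ is simply connected. Lifting generic
segments gives
\[
|\Psi(w,v)-\Psi(w',v)|\le C|w-w'|,
\]
so $\Psi$ extends continuously to $W\times F$. The extension is proper,
because $w=\Phi(\Psi(w,v))$ and $|v-\Psi(w,v)|\le C|w-w_0|$. Its image is
closed and dense, so it is onto. The assertion about $f$ follows from
Theorem~\ref{thm:core}(4) and continuity.

(2) The linear core of a linear representation is its projection along the
fixed subspace. So the condition is necessary. Conversely, let
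$f\colon L\to\R^r$ be invariant, finitely PL and injective on $F$, and put
$P=f(F)$. By (1), $H=(\Phi,f)$ is an equivariant finitely PL bijection
$L\to W\times P$. Its inverse is affine on each of finitely many closed
convex polyhedra, so it is finitely PL too. It remains to find a finitely PL
homeomorphism $P\to\R^k$.

Choose a finite hyperplane arrangement in $W\times\R^r$ such that $W\times P$
is a union of cells on which $H^{-1}$ is affine. Choose $u\in W$ parallel
only to those hyperplanes that are parallel to $W$. For $(w,v)$ in a compact
subset of $W\times P$ and $t$ large, the cell containing $(tu+w,v)$ depends
only on $v$. Hence
\[
H^{-1}(tu+w,v)=B_v(tu+w)+\varphi(v),
\]
where the linear map $B_v$ takes finitely many values and $\varphi$ is
affine on each of finitely many polyhedral pieces. Continuity of $H^{-1}$
shows that $B_v$ and $\varphi(v)$ are continuous in $v$. As $P$ is connected,
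$B_v=B$ is constant.

On each compact set, the map $(w,v)\mapsto Bw+\varphi(v)$ agrees with $H^{-1}$
up to translations of the source and the target. It is therefore injective
and open, and it is proper because $H$ is Lipschitz. So it is a
homeomorphism onto $L$, and $\varphi$ induces a finitely PL homeomorphism
$P\to L/B(W)\cong\R^k$.

(3) If $k=0$, then $F$ is a point and (2) applies. Let $k=1$, so that $F$ is
homeomorphic to $\R$. Let $\pi\colon L_\Omega\to F\subset L$ be the second
component of $\Psi^{-1}$. By (2), it suffices to extend $\pi$ to a finitely
PL map $L\to L$.

For each chamber choose an $\alpha_\sigma$-invariant affine function
$\ell_\sigma$ such that $(\Phi_\sigma,\ell_\sigma)\colon L\to W\times\R$ is
bijective. If two chambers meet, compose the maps $J$ along a gallery around
their common face. This gives an affine map $a_{\sigma\sigma'}\colon\R\to\R$
with $\ell_\sigma=a_{\sigma\sigma'}\circ\ell_{\sigma'}$ on $\sigma\cap\sigma'$.

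The level sets of $\ell_\sigma$ in $L_\Omega\cap\inte\sigma$ are connected,
so each lies in a leaf. Thus $\pi=\psi_\sigma\circ\ell_\sigma$ there, where
$\psi_\sigma$ is a continuous and locally injective map from the open
interval $\ell_\sigma(\inte\sigma)$ to $F\cong\R$. Such a map is injective.
By continuity, $\pi=\psi_\sigma\circ\ell_\sigma$ at every point of
$L_\Omega\cap\sigma$ where $\ell_\sigma$ is not an endpoint of this interval.
Hence $\ell_\sigma$ takes at most three values on the intersection of
$\sigma$ with a leaf.

Let $b$ be the number of chambers. Each leaf $\Lambda$ is the union of at
most $3b$ relatively closed sets $\Lambda\cap\sigma\cap\{\ell_\sigma=c\}$.
Since $\Lambda$ is connected, any two of these non-empty sets are joined by
a chain of at most $3b$ of them in which consecutive ones meet. So, if
$x\in\sigma\cap L_\Omega$ and $\pi(x)\in\sigma_0$, then
\[
\Phi_{\sigma_0}(\pi(x))=w_0,\qquad\ell_{\sigma_0}(\pi(x))=a(\ell_\sigma(x)),
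\]
where $a$ is a composition of at most $3b$ of the maps $a_{\sigma\sigma'}$.
Therefore $\pi$ agrees at every point with one of finitely many affine maps.
It is then Lipschitz along generic segments, with a uniform constant, so it
extends continuously to $L$. The extension is finitely PL.
\end{proof}

Part (3) cannot be improved, as the following construction shows.

\begin{example}\label{ex:exotic}
For every representation $W\ne0$ with $W^G=0$ and every $k\ge2$, there is a
PL representation of dimension $\dim W+k$, with linear core $W$, that is not
conjugate to a linear one by any PL homeomorphism.

On the half-plane $\{(x,y):x>0\}$, put
\[
T(x,y)=(2x,y)\ \text{ for }y\ge0,\qquad T(x,y)=(2x,4y)\ \text{ for }y\le0 .
\]
The quotient by $T$ is an open PL annulus, on which the dilations $\delta_t$
act. Its part $y<0$ is obtained from the sector between the rays through
$(1,-1)$ and $(2,-4)$ by gluing these rays linearly. It is thus a cone over
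a circle with the apex removed. Restoring the apex fills in the end
$y\to-\infty$ of the annulus and gives a PL plane $F$. This plane has a PL
atlas in which $\delta_t$, for $t$ near $1$, is scalar multiplication. The
function $y_+=\max(y,0)$ is well defined, PL and homogeneous on $F$. For
$c\ge0$, the set $D_c=\{y_+\le c\}$ is a compact PL disc.

Identify $W$ with $\R^m$, let $\delta_t$ act diagonally on $W\times F$, and
put $\nu(w,v)=\max(\|w\|_\infty,y_+(v))$. The level set $\{\nu=1\}$ is the
boundary of the PL ball $[-1,1]^m\times D_1$. Choose a PL homeomorphism
$\theta\colon\partial[-1,1]^{m+2}\to\{\nu=1\}$, and define the homeomorphism
\[
\Theta\colon\R^{m+2}\setminus\{0\}\longrightarrow(W\times F)\setminus(\{0\}\times D_0),
\qquad\Theta(tz)=\delta_t\theta(z).
\]
It is PL for $t$ near $1$, since in the charts above it is linear on the
cone over each small simplex. It is then PL everywhere, since it intertwines
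the dilations.

Transport the action $g(w,v)=(gw,v)$ by $\Theta$, and let $G$ fix the origin.
Every $g$ is positively homogeneous and PL away from $0$, hence finitely PL.
The action is continuous at $0$ by homogeneity. We obtain a PL
representation on $\R^{m+2}$. Its linear core is $W$, because it is locally
$W\times\R^2$ away from the origin.

In the coordinates $\Theta$, an invariant PL function $f$ is constant on each
connected set $(W\setminus\{0\})\times\{v\}$. If $v\in D_0$, then
$\Theta^{-1}(w,v)\to0$ as $w\to0$, so this constant is $f(0)$. Hence all
invariant PL functions are constant on the non-empty open set
$O=\Theta^{-1}((W\setminus\{0\})\times\inte D_0)$.

Now take the product with the trivial representation $\R^{k-2}$. On
$O\times\R^{k-2}$ all invariant PL functions factor through $\R^{k-2}$, so
there is no invariant open PL map to $\R^k$. The only linear representation
with the same core and dimension is $W\oplus\R^k$, and it has such a map.
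\end{example}

\begin{corollary}\label{cor:linear}
Let $G$ be admissible. Every PL representation of $G$ has a fixed point,
and the stabilizer of each point $x$ equals that of $\Phi(x)$. All PL
representations of $G$ of dimension $n$ are linearizable if and only if
$n\le d(G)+1$.
\end{corollary}
\begin{proof}
The first sentence follows by writing $x=\Psi(w,v)$ and using
Theorem~\ref{thm:euclid}(1). A non-trivial action has $\dim W\ge d(G)$, so
$n\le d(G)+1$ gives $k\le1$. For larger $n$ use Example~\ref{ex:exotic}.
\end{proof}

We can now extend Theorem~\ref{thm:aiello} to all PL representations of
admissible groups, whether linearizable or not.

\begin{corollary}\label{cor:maps}
Let $f\colon L\to L'$ be an equivariant PL map between PL representations of
an admissible group, and use the notation of Theorem~\ref{thm:euclid} for
both. There is a unique $A\in\Hom_G(W,W')$ with $\Phi'\circ f=A\circ\Phi$. If
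$A=0$, then $f$ is invariant and takes its values in the fixed set. If $A$
is onto, there is a PL map $\psi\colon F\to F'$ such that
\[
f(\Psi(w,v))=\Psi'(Aw,\psi(v))\qquad(w\in W,\ v\in F).
\]
When $W'$ is irreducible, one of these two cases occurs.
\end{corollary}
\begin{proof}
The first two assertions are Theorem~\ref{thm:core}(3) and (1). If $A$ is
onto, then $\Omega\cap A^{-1}\Omega'$ is the complement of finitely many
proper subrepresentations, so it is connected and dense. For $w$ in this
set, the $F'$-component of $(\Psi')^{-1}f\Psi(w,v)$ is PL and invariant, hence
independent of $w$. Call it $\psi(v)$. The formula extends to all $w$ by continuity.
\end{proof}

Finally, the remedy of Example~\ref{ex:circle} is unavailable as soon as the
identity component is non-abelian.

\begin{corollary}\label{cor:closure}
Let $L$ be a faithful PL representation of a compact Lie group $G$ whose
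identity component $G^\circ$ is non-abelian. Every point of $L$ lies in an
unbounded set on which all invariant PL functions are constant. In
particular, invariant PL functions are not dense among invariant continuous
functions for uniform convergence on compact sets.
\end{corollary}
\begin{proof}
The commutator subgroup of $G^\circ$ is admissible and acts non-trivially,
so its linear core $W$ is non-zero. By Theorem~\ref{thm:euclid}(1), the sets
$\Psi(W\times\{v\})$ have the required property. Limits of invariant PL
functions are also constant on them. The invariant continuous function
$x\mapsto\max_{g\in G}|gx|$ is not.
\end{proof}

\end{document}
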